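\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bk}{\mathbf k}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\Lg}{Lg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\title{Low-frequency L\'evy-driven moving averages: a rearranged kernel
with parametric rates for volatility and drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

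\begin{abstract}
Belomestny, Orlova and Panov obtained logarithmic rates for the volatility,
drift and jump intensity of a L\'evy-driven moving average with a known
truncated power kernel, observed with a fixed step. The driving process has
a Brownian part, finite variance, and an integrable L\'evy density with bounded
$s$-th derivative. For each step and each $\eps>0$ we rearrange their kernel,
keeping the one-dimensional marginal law for every driving process, so that
volatility and drift can be estimated at the rate $n^{-1/2}$ and the intensity
at the rate $n^{-(s+1)/(2s+3)+\eps}$. The support of the new kernel is
necessarily unbounded. We also prove that no kernel and no deterministic
sampling design can improve on the rates $n^{-1/2}$ and
$(\log n/n)^{(s+1)/(2s+3)}$ over the same class.
\end{abstract}

\section{Introduction}

A kernel $\K\in L^1(\R)\cap L^2(\R)$ and a square integrable two-sided L\'evy
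process $L$ define the stationary moving average
\begin{equation}\label{Z}
 Z_t=\int_\R \K(t-x)\,dL_x,
\end{equation}
see Rajput and Rosi\'nski \cite{RR}. Suppose that $L$ has drift $\gamma$,
volatility $\sigma>0$ and jumps of finite intensity $\lambda$. These parameters
are to be estimated from $Z_\Delta,\dots,Z_{n\Delta}$, where $\K$ is known and
$\Delta$ is fixed.

Belomestny, Orlova and Panov \cite{BOP} studied this problem for
\[
 \K_\alpha(x)=(1-\alpha|x|)_+^{1/\alpha},\qquad 0<\alpha<1.
\]
When the L\'evy density has a bounded $s$-th derivative, they estimate
$\sigma^2$, $\gamma$ and $\lambda$ at the rates $(\log n)^{-(s+3)/2}$,
$(\log n)^{-(s+2)/2}$ and $(\log n)^{-(s+1)/2}$, and they state matching lower
bounds. Logarithmic rates are usual for low-frequency data with a Brownian
part. For increments of $L$ see Belomestny and Rei\ss{} \cite{BR}, Gugushvili
\cite{Gu} and Neumann and Rei\ss{} \cite{NR}; for other moving averages see
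Belomestny, Panov and Woerner \cite{BPW}. These methods use the characteristic
function of one observation, which is indistinguishable from zero beyond
frequencies of order $\sqrt{\log n}$. The parametric rates for $\sigma^2$
under nonparametric jumps that we know from the literature, such as those of
A\"\i t-Sahalia and Jacod \cite{AJ}, require $\Delta\to0$.

We determine how far the three rates can be improved by a change of kernel.
First, we construct a rearrangement of $\K_\alpha$ for which $\sigma^2$ and
$\gamma$ are estimable at the rate $n^{-1/2}$, and $\lambda$ at the rate
$n^{-(s+1)/(2s+3)+\eps}$. The step $\Delta$, the class of triplets and the law
of each single observation are exactly those of \cite{BOP}. The whole gain
therefore comes from the dependence between observations. The kernel depends
on $\Delta$ and $\eps$, takes values in $[0,1]$, and is nonzero on an unbounded
set of measure $2/\alpha$.

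Second, we prove the lower bounds $n^{-1/2}$, $n^{-1/2}$ and
$(\log n/n)^{(s+1)/(2s+3)}$ for any $n$ integrals of deterministic functions
in $L^1\cap L^2$ against $L$. Thus our example is rate-optimal among all
kernels for $\sigma^2$ and $\gamma$, and optimal up to $n^\eps$ for $\lambda$.
Both results are new as far as we know.

The example also bears on the proof of the lower bounds in \cite{BOP}. That
proof compares one-dimensional marginals only. It cannot distinguish
$\K_\alpha$ from our kernel, for which the conclusion is false. The conclusion
for $\K_\alpha$ is nevertheless correct, and we include a proof using the joint
law so that the comparison between the two kernels is rigorous.

Our spectral functionals and their bias bound come from \cite{BR,BOP}. The
successive correction of the bias is in the spirit of multilevel Monte Carlo
\cite{Gi}, and the product in \eqref{kernel} is a variant of Prouhet's
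classical construction. The lower bound uses the Hermite expansion familiar
from Gaussian mixtures, see Cai and Low \cite{CL}.

Section~\ref{setup} fixes the model. The kernel is built in
Section~\ref{idea} and the estimators in Section~\ref{est}.
Section~\ref{bounds} states the results and Section~\ref{proofs} proves them,
using two lemmas from the Appendix.

\section{Set-up}\label{setup}

Write $\F[f](u)=\int e^{\ii ux}f(x)\,dx$. The characteristic exponent of $L$ is
\begin{equation}\label{psi}
 \psi(u)=\vartheta_0+\vartheta_1u+\vartheta_2u^2+\F[\nu](u),\qquad
 (\vartheta_0,\vartheta_1,\vartheta_2)=(-\lambda,\ \ii\gamma,\ -\sigma^2/2),
\end{equation}
where $\nu\ge0$ and $\lambda=\int\nu<\infty$. For an integer $s\ge1$ and
$\sigma^\circ,R>0$ we use the class of \cite{BOP},
\[
 \T_s=\Bigl\{(\gamma,\sigma,\nu):\ \gamma\in\R,\ \ 0<\sigma<\sigma^\circ,\ \
 \int x^2\nu(x)\,dx\le R,\ \ \|\nu^{(s)}\|_\infty\le R\Bigr\}.
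\]
The quantities $\|\nu\|_\infty$, $\lambda$ and $\|\psi''\|_\infty$ are bounded
on $\T_s$ (Lemma~\ref{bounded}).

For real $f,g\in L^1\cap L^2$ we have
$\E e^{\ii\int f\,dL}=\exp\int\psi(f(t))\,dt$ and, as in \cite{BOP},
\begin{equation}\label{cov}
 \bigl|\cov\bigl(e^{\ii\int f\,dL},e^{\ii\int g\,dL}\bigr)\bigr|
 \le\|\psi''\|_\infty\int|fg|.
\end{equation}
Indeed, the exponential is $1$-Lipschitz on the left half-plane and
$|\psi(u-v)-\psi(u)-\psi(-v)|\le\|\psi''\|_\infty|uv|$.

The \emph{value distribution} of a function $\K\ge0$ is the image under $\K$
of Lebesgue measure on $\{\K>0\}$. For $\K_\alpha$ it is $2y^{\alpha-1}dy$ on
$(0,1)$. A \emph{rearrangement} of $\K_\alpha$ is a nonnegative kernel with
the same value distribution. The exponent $\Psi(u)=\int\psi(u\K(t))\,dt$ of
$Z_0$ is the same for all rearrangements.

In constructing and analysing the kernel and the estimators we take $\Delta$
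as the unit of time. This multiplies $\gamma$, $\sigma^2$ and $\nu$ by
$\Delta$, and we keep the same symbols. The observations become
$Z_1,\dots,Z_n$, and the required value distribution becomes
\begin{equation}\label{target}
 (2/\Delta)\,y^{\alpha-1}dy,\qquad 0<y<1.
\end{equation}
Differentiating $u^\alpha\Psi(u)=(2/\Delta)\int_0^u\psi(z)z^{\alpha-1}dz$ gives
the inversion formula of \cite{BOP}:
\begin{equation}\label{inv}
 \psi(u)=\frac\Delta2\bigl(\alpha\Psi(u)+u\Psi'(u)\bigr),\qquad u>0.
\end{equation}

Let $S$ be the shift, $Sf(t)=f(t-1)$ and $SZ_j=Z_{j-1}$. For scalar or vector
functions put
\[
 \|f\|_*^2=\int_0^1\Bigl(\sum_{j\in\Z}|f(x+j)|\Bigr)^2dx .
\]
This norm dominates the $L^1$ and $L^2$ norms, and by Cauchy--Schwarz
\begin{equation}\label{star}
 \sum_{j\in\Z}\int|f|\,|S^jg|\le\|f\|_*\|g\|_* .
\end{equation}
Constants in $\lesssim$ and $O(\cdot)$ may depend on the class and on the fixed
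parameters of a construction. They never depend on the triplet, on $n$, or on
the level $k$ and frequency $U$ introduced below.

\section{Main idea}\label{idea}

A jump of $L$ enters the data through a sequence $(\K(x+j))_{j\in\Z}$, where
the phase $x\in[0,1)$ is determined by the jump time. We give each of a
sequence of short phase intervals its own pattern, which a finite linear
filter can nearly isolate. The $k$-th filter has output variance
$O(\delta_k)$, like an increment of $L$ over a short time $\delta_k$. Its
characteristic function is therefore observable up to frequencies of order
$\delta_k^{-1/2}$. Other phases leak into the output, but their contributions
to two outputs at a suitable lag are independent. They cancel exactly in a
mixed difference of the joint characteristic exponent.

Given $\eps>0$, fix integers
\[
 p\ge\max(12,1/\eps),\qquad m\ge3p(p+1)\ \text{ with }\ 3^m\ge\frac4{\alpha\Delta},
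 \qquad d=2m.
\]
For a large constant $N_*$ put
\[
 N_k=3\bigl\lceil N_*^{(1+1/p)^k}\bigr\rceil,\qquad \delta_k=N_k^{-p},\qquad k\ge0,
\]
so that $N_{k+1}\asymp N_k^{1+1/p}$. Choose disjoint half-open intervals
$I_k\subset[1/2,1)$, $k\ge1$, of lengths $3\delta_k/(N_k-1)$. Let
$v_k:I_k\to[0,3)$ be the increasing affine bijection. Define
\[
 A(z)=1+z+z^2,\qquad B(t)=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}i(t-i)_+^d .
\]
The function $B$ is $d!$ times the cardinal B-spline. It is supported on
$[0,d+1]$, satisfies $B(t)=B(d+1-t)$, equals $t^d$ on $[0,1]$, and has a
bounded weak $d$-th derivative. Let $\chi_j=1,-1,0$ for $j\equiv0,1,2\pmod3$,
respectively. For $k\ge1$, $x\in I_k$ and $j\in\Z$ set
\[
 G_k(x+j)=\chi_jB\Bigl(\frac{j+v_k(x)}{N_k}\Bigr),\qquad
 H_k(x+j)=\frac{1+v_k(x)}{5\cdot3^m}\,\mathbf 1\{|j|\le6dN_k\}.
\]
Both functions vanish outside $I_k+\Z$. Our kernel is
\begin{equation}\label{kernel}
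 \K=\Bigl(\prod_{i=0}^{m-1}A(S^{4^i})\Bigr)h_0
 +\sum_{k\ge1}A(S)^m\bigl(H_k+c_*N_k^mG_k\bigr),
\end{equation}
where $c_*>0$ and $h_0:\R\to[0,1]$ vanishes outside $[0,1/2)$. The terms $G_k$
carry the patterns, the terms $H_k$ ensure nonnegativity, and $h_0$ supplies
the rest of the value distribution.

Since $3$ divides $N_k$, the function
\[
 P_k(z)=\frac{(1-z^{N_k})^{d+1}}{c_*N_k^m(1-1/N_k)^d\,A(z)^m}
\]
is a polynomial. With $\ell_k=(2d+1)N_k+1$, put
\[
 \bY_{k,j}=\bigl(P_k(S)Z_j,\ P_k(S)Z_{j-\ell_k}\bigr),\qquad
 \ff_k=\bigl(P_k(S)\K,\ S^{\ell_k}P_k(S)\K\bigr).
\]
Then $\bY_{k,j}=\int\ff_k(j-t)\,dL_t$. Finally, let $\bq(t)=((1-t)^d,t^d)$ for
$0\le t\le1$.

\begin{prop}\label{construct}
One can choose $c_*$, $N_*$ and $h_0$ so that the following hold for all $k\ge1$.
\begin{itemize}
\item[(i)] $0\le\K\le1$, its value distribution is \eqref{target}, and
$\|\K\|_*<\infty$.
\item[(ii)] $\ff_k=\bg_k+\be_k$, where $\int\bg_k=\int\be_k=0$,
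$\|\bg_k\|_\infty+\|\bg_k\|_*\lesssim1$ and $\|\be_k\|_*\lesssim\delta_k^3$.
The set $\{\bg_k\ne0\}$ has measure $O(\delta_k)$ and diameter less than $5dN_k$.
\item[(iii)] The set $O_k$ where both coordinates of $\ff_k$ are nonzero is
also the set where both coordinates of $\bg_k$ are nonzero. On it
$\ff_k=\bg_k$, and for bounded measurable $\phi$,
\[
 \int_{O_k}\phi(\ff_k(t))\,dt=\delta_k\int_0^1\phi(\bq(t))\,dt .
\]
\end{itemize}
\end{prop}

Let $\Phi_k=e^{\Psi_k}$ be the characteristic function of $\bY_{k,0}$, where
$\Psi_k(u)=\int\psi(\langle u,\ff_k(t)\rangle)\,dt$. Since $\psi(0)=0$, part
(iii) yields
\begin{multline}\label{key}
 \Psi_k(u_1,u_2)-\Psi_k(u_1,0)-\Psi_k(0,u_2)\\
 =\delta_k\int_0^1\bigl[\psi(\langle u,\bq(t)\rangle)
 -\psi(u_1q_1(t))-\psi(u_2q_2(t))\bigr]dt .
\end{multline}
The integral on the right does not depend on $k$. We may therefore use a
different filter at each frequency without introducing any approximation error.

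\section{Estimation procedure}\label{est}

Let $\Lg z$ be the principal logarithm if $|z-1|\le1/2$, and zero otherwise.
For $|w-1|\le1/4$ and every complex $z$,
\begin{equation}\label{Lg}
 \bigl|\Lg z-\log w-(z-w)/w\bigr|\lesssim|z-w|^2 .
\end{equation}
This is Taylor's formula if $|z-w|\le1/4$, and follows from the boundedness of
$\Lg$ otherwise.

\medskip\noindent\textbf{Step 1: choice of weights.}
Take a nonzero function $b\ge0$ in $C_c^\infty((1,2)^2)$. Put $J=4p$ and
$\Omega=\partial_1^J\partial_2^Jb$, and define $\omega$ by
\[
 \int\omega(v)\phi(v)\,dv
 =\int\Omega(u)\int_0^1\phi(\langle u,\bq(t)\rangle)\,dt\,du .
\]
Since $\max(q_1,q_2)\ge2^{-d}$ and $q_1+q_2\le1$, the function $\omega$ is
smooth and supported in $[2^{-d},2]$. For $r=0,1,2$, integration by parts in
$u$ gives
\[
 \int v^r\omega(v)\,dv=0,\qquad a_r:=\int v^r\log v\ \omega(v)\,dv\ne0;
\]
the second assertion holds because the $2J$-th derivative of $v^r\log v$ has a
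constant nonzero sign. Hence
\[
 \omega_r(v)=a_r^{-1}v^{-r-1}\int_v^\infty y^r\omega(y)\,dy
\]
is also smooth and supported in $[2^{-d},2]$. Another integration by parts gives
\begin{equation}\label{moments}
 \int v^j\omega_r(v)\,dv=\mathbf 1\{j=r\},\qquad j,r\in\{0,1,2\}.
\end{equation}
Set
\[
 \Theta_r(U)=U^{-r}\int\omega_r(v)\psi(Uv)\,dv,\qquad
 \theta(U)=\int\omega(v)\psi(Uv)\,dv .
\]
The functional $\Theta_r(U)$ approximates $\vartheta_r$ for large $U$. From
$(r+1)\omega_r+v\omega_r'=-\omega/a_r$ we get
\begin{equation}\label{deriv}
 \Theta_r'(U)=a_r^{-1}U^{-r-1}\theta(U).
\end{equation}
As $\Omega$ annihilates functions of a single coordinate, \eqref{key} gives
\begin{equation}\label{theta}
 \theta(U)=\delta_k^{-1}\int\Omega(u)\Psi_k(Uu)\,du\qquad\text{for every }k\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 2: estimation of $\theta(U)$.}
For $U\ge1$ let $k=k(U)\ge1$ be the first index with $\delta_k\le U^{-2-1/p}$.
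By Proposition~\ref{construct}(ii), $\bY_{k,0}$ is centred and
$\E|\bY_{k,0}|^2\lesssim\delta_k$. So we can fix $U_0\ge1$ such that, throughout
$\T_s$,
\begin{equation}\label{near}
 |\Phi_{k(U)}(Uu)-1|\le1/4,\qquad U\ge U_0,\quad u\in[0,2]^2 .
\end{equation}
By continuity, $\Psi_k$ is the principal logarithm of $\Phi_k$ at these points.
Put $M_k=5dN_k$ and $n_k=\lfloor n/M_k\rfloor$. The vectors $\bY_{k,jM_k}$,
$1\le j\le n_k$, are functions of $Z_1,\dots,Z_n$. Define
\[
 \widehat\Phi_k(u)=\frac1{n_k}\sum_{j=1}^{n_k}e^{\ii\langle u,\bY_{k,jM_k}\rangle},
 \qquad
 \widehat\theta(U)=\delta_k^{-1}\int\Omega(u)\Lg\widehat\Phi_k(Uu)\,du .
\]

\medskip\noindent\textbf{Step 3: estimation of $\Theta_r(U_0)$.}
The function $\Psi^c(u)=\Psi(u)-\ii u\E Z_0$ and its derivative are bounded on
$[0,2U_0]$, uniformly on $\T_s$. Fix an integer $T$ such that its increments
over steps of length at most $2U_0/T$ in this interval have modulus at most
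$1/5$. Let $\bar Z$ be the sample mean and $\widetilde\Phi$ the empirical
characteristic function of the $Z_j-\bar Z$. Set
\[
 \widehat\Psi(u)=\ii u\bar Z+\sum_{j=1}^T
 \Lg\frac{\widetilde\Phi(ju/T)}{\widetilde\Phi((j-1)u/T)},
\]
omitting terms with zero denominator. In view of \eqref{inv}, put
\[
 \widehat\Theta_r=\frac\Delta2U_0^{-r}\int
 \bigl[\alpha\omega_r(v)-(v\omega_r(v))'\bigr]\widehat\Psi(U_0v)\,dv .
\]
With $\Psi$ in place of $\widehat\Psi$, this expression equals $\Theta_r(U_0)$.
It is a version of the estimator of \cite{BOP} with a fixed cut-off.

\medskip\noindent\textbf{Step 4: correction of the bias.}
With $U_n=n^{1/(2s+3)}$ and $n$ large, let
\[
 \widehat\vartheta_r=\widehat\Theta_r
 +a_r^{-1}\int_{U_0}^{U_n}U^{-r-1}\widehat\theta(U)\,dU .
\]
In the original unit of time, the estimators are
\[
 \lambda_n=-\Delta^{-1}\operatorname{Re}\widehat\vartheta_0,\qquad
 \gamma_n=\Delta^{-1}\operatorname{Im}\widehat\vartheta_1,\qquad
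 \sigma_n^2=-2\Delta^{-1}\operatorname{Re}\widehat\vartheta_2 .
\]

\section{Error bounds}\label{bounds}

\begin{theorem}\label{upper}
For every $\alpha\in(0,1)$, $\Delta>0$ and $\eps>0$ there is a rearrangement
$\K$ of $\K_\alpha$ with the following property. For every integer $s\ge1$ and
all $\sigma^\circ,R>0$ there is $C<\infty$ such that, for large $n$, the above
estimators based on $Z_\Delta,\dots,Z_{n\Delta}$ satisfy
\begin{align*}
 \sup_{\T_s}\E|\sigma_n^2-\sigma^2|&\le Cn^{-1/2},\\
 \sup_{\T_s}\E|\gamma_n-\gamma|&\le Cn^{-1/2},\\
 \sup_{\T_s}\E|\lambda_n-\lambda|&\le Cn^{-\frac{s+1}{2s+3}+\eps}.
\end{align*}
\end{theorem}

The next theorem covers $f_j=\K(t_j-\cdot)$ for every kernel in $L^1\cap L^2$
and all deterministic times $t_j$, even if both are chosen anew for each $n$.

\begin{theorem}\label{lower}
There are $a>0$ and $n^\circ$, depending only on $s,\sigma^\circ,R$, with the
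following property. Let $n\ge n^\circ$ and let $f_1,\dots,f_n\in L^1\cap L^2$
be real deterministic functions. All estimators based on
$\int f_1\,dL,\dots,\int f_n\,dL$ satisfy
\begin{align*}
 \sup_{\T_s}\P\bigl\{|\breve\sigma_n^2-\sigma^2|\ge an^{-1/2}\bigr\}&\ge1/4,\\
 \sup_{\T_s}\P\bigl\{|\breve\gamma_n-\gamma|\ge an^{-1/2}\bigr\}&\ge1/4,\\
 \sup_{\T_s}\P\Bigl\{|\breve\lambda_n-\lambda|\ge
 a\Bigl(\frac{\log n}n\Bigr)^{\frac{s+1}{2s+3}}\Bigr\}&\ge1/4 .
\end{align*}
\end{theorem}

Consequently, the supremum of the attainable exponents for $\lambda$ is
$(s+1)/(2s+3)$, whether it is taken over all kernels or only over
rearrangements of $\K_\alpha$. We do not know whether a single kernel attains
the third lower bound exactly. Our constants are very large, and the example
is not proposed for numerical use.

The last statement shows that the kernel in Theorem~\ref{upper} must have
unbounded support. For $\K=\K_\alpha$ it is the assertion of
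\cite[Theorem 2]{BOP}.

\begin{prop}\label{compact}
If $\K$ is bounded with bounded support, $\Delta$ is fixed and
$f_j=\K(j\Delta-\cdot)$, then Theorem~\ref{lower} holds with the respective
rates $(\log n)^{-(s+3)/2}$, $(\log n)^{-(s+2)/2}$ and $(\log n)^{-(s+1)/2}$.
The constants now also depend on $\K$ and $\Delta$.
\end{prop}

\section{Proofs}\label{proofs}

\subsection{Proof of Proposition~\ref{construct}}

We take $N_*$ so large that the intervals $I_k$ fit into $[1/2,1)$, that
$N_0\ge4^m$, and that $N_{k+1}\ge12dN_k$ for all $k$.

\medskip\noindent\textbf{1.} We begin with the value distribution. The sequence
$\chi_j$ is a linear combination of the sequences $\zeta^j$,
$\zeta=e^{\pm2\pi\ii/3}$. Moreover,
\[
 A(S)=(1-\zeta S)(1-\bar\zeta S),\qquad
 (1-\zeta S)\bigl(\zeta^j\phi(j)\bigr)=\zeta^j\bigl(\phi(j)-\phi(j-1)\bigr).
\]
Thus $A(S)^mG_k$ is a bounded combination of $m$-th differences of $B$ with
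step $1/N_k$. Since $m+1\le d$, the function $N_k^mA(S)^mG_k(x+j)$ and its
derivative in $v=v_k(x)$ are bounded by a constant $C_m$ depending only on
$m$. Take $c_*=1/(10C_m)$.

We also have $A(S)^mH_k(x+j)=\pi_j(1+v)/5$, where
$\pi_j\in\{0\}\cup[3^{-m},1]$. There are $O(N_k)$ nonzero $\pi_j$, and
$\pi_j=1$ on the range $-3<j<(d+1)N_k+2m$, outside which $A(S)^mG_k$ vanishes.
For each $j$, the $k$-th summand in \eqref{kernel} is therefore either zero or
a function of $v$ with values in $(0,1)$ and derivative at least $3^{-m}/10$.
The value distribution of this summand has a density bounded by
$O(N_k|I_k|)=O(\delta_k)$, with a constant depending only on $m$.

Increase $N_*$ until the sum of these densities is at most $2/\Delta$.
Subtracting them from \eqref{target} leaves a nonnegative measure $\mu$ on
$(0,1)$ of mass at most $2/(\alpha\Delta)\le3^m/2$. Let $h_0$ be the
nonincreasing function on $[0,1/2)$ with value distribution $3^{-m}\mu$. By
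uniqueness of expansions in base $4$, the polynomial $\prod_{i<m}A(z^{4^i})$
has $3^m$ coefficients equal to one and all others zero. So the first term of
\eqref{kernel} has value distribution $\mu$. The terms of \eqref{kernel} live
on disjoint sets, and $\|\K\|_*^2\lesssim1+\sum_kN_k^2|I_k|<\infty$. This
proves (i).

\medskip\noindent\textbf{2.} Since $4^i\equiv1\pmod3$, the polynomial $A(z)$
divides $A(z^{4^i})$. The first term of \eqref{kernel} is thus $A(S)^mH_0$ for
a bounded function $H_0$ supported in $[0,1/2)+\{0,\dots,4^m\}$. Fix $k$, and
write $N=N_k$, $\ell=\ell_k$ and $D=(1-1/N)^{-d}(1-S^N)^{d+1}$. Then
$P_k(S)\K=g+e$, where
\[
 g=DG_k,\qquad
 e=\frac1{c_*N^m}\sum_{l\ge0}DH_l+\sum_{l\ge1,\ l\ne k}\Bigl(\frac{N_l}N\Bigr)^mDG_l .
\]
Put $\bg_k=(g,S^\ell g)$ and $\be_k=(e,S^\ell e)$. Both have integral zero,
because $g$ is a difference and $P_k(1)=0$. The function $g$ is uniformly
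bounded, and $g(x+j)\ne0$ requires $x\in I_k$ and $-3<j<(2d+2)N$. This gives
all assertions about $\bg_k$ in (ii).

For $l\ge1$ we have $\|H_l\|_*+\|G_l\|_*\lesssim N_l|I_l|^{1/2}$, which is
summable. For $l>k$, the bound on $B^{(d)}$ gives $|DG_l|\lesssim(N/N_l)^d$,
and hence $\|DG_l\|_*\lesssim(N/N_l)^dN_l|I_l|^{1/2}$. As $d=2m$,
\[
 \|e\|_*\lesssim N_k^{-m}+\Bigl(\frac{N_{k-1}}{N_k}\Bigr)^m
 +\Bigl(\frac{N_k}{N_{k+1}}\Bigr)^m\lesssim N_k^{-m/(p+1)}\le\delta_k^3 .
\]
This proves (ii).

\medskip\noindent\textbf{3.} Fix a phase $x$ and consider the set of $j$ with
$e(x+j)\ne0$. There are three cases in which it can be nonempty.

If $x<1/2$, or $x\in I_l$ with $l<k$, then $D$ acts on a sequence supported in
an interval of length at most $N$. The set has diameter at most $(d+2)N<\ell$.

If $x\in I_l$ with $l>k$, then on each residue class modulo $3$ the operator
$D$ acts on a piecewise polynomial of degree at most $d$, and annihilates it
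away from the breakpoints. The set is contained in $N_l\Z+[-3,(d+1)N]$. Since
$N_l\ge12dN$, no two of its points differ by $\ell$.

If $x\in I_k$, only $DH_k$ contributes, and the set is contained in
$\pm6dN+[0,(d+1)N]$. These two intervals are shorter than $\ell$. Their
distances from each other and from $[-3,(2d+2)N]$ exceed $\ell$.

It follows that the products $e\cdot S^\ell e$, $e\cdot S^\ell g$,
$g\cdot S^\ell e$ and $g\cdot e$ all vanish. This proves (iii) except for the
integral formula.

\medskip\noindent\textbf{4.} For $x\in I_k$ and $v=v_k(x)$,
\[
 g(x+j)=(1-1/N)^{-d}\chi_jQ\Bigl(\frac{j+v}N\Bigr),\qquad
 Q(y)=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}iB(y-i).
\]
The function $Q$ is supported on $[0,2d+2]$. It equals $y^d$ on $[0,1]$ and,
since $d$ is even, $-(2d+2-y)^d$ on $[2d+1,2d+2]$. Put $t=(j+v-\ell)/(N-1)$.
For $g(x+j)$ and $g(x+j-\ell)$ both to be nonzero we need $0<t<1$ and
$\chi_j\chi_{j-1}\ne0$, that is, $j\equiv1\pmod3$. Under these conditions
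\[
 \bigl(g(x+j),\,g(x+j-\ell)\bigr)=\bigl((1-t)^d,\,t^d\bigr).
\]
The intervals $j+[0,3)$ with $j\equiv1\pmod3$ partition $\R$, and
$dx=|I_k|\,dv/3=\delta_k\,dt$. The formula follows. \qed

\subsection{Proof of Theorem~\ref{upper}}

\noindent\textbf{1.} By \eqref{psi}, \eqref{moments} and $s$ integrations by parts,
\begin{equation}\label{bias}
 |\Theta_r(U)-\vartheta_r|=U^{-r}\Bigl|\int\nu(x)\F[\omega_r](Ux)\,dx\Bigr|
 \le\frac{\|\nu^{(s)}\|_\infty\,\|\F[v^{-s}\omega_r]\|_1}{U^{s+1+r}}
 \lesssim U^{-(s+1+r)} .
\end{equation}

\medskip\noindent\textbf{2.} Since $\|\K\|_*<\infty$, inequality \eqref{star}
gives $\Var\bar Z\lesssim1/n$. Together with \eqref{cov}, it gives the same
variance bound for the empirical characteristic function of the $Z_j$ on
$[0,2U_0]$. Hence $\E|\widetilde\Phi(u)-e^{\Psi^c(u)}|\lesssim n^{-1/2}$ on this
interval. Each logarithm in $\widehat\Psi$ is a bounded function of two values
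of $\widetilde\Phi$. By the choice of $T$, and because $|e^{\Psi^c}|\gtrsim1$,
this function is uniformly Lipschitz in a neighbourhood of fixed radius of the
true values. At the true values it equals the corresponding increment of
$\Psi^c$. Therefore
\begin{equation}\label{initial}
 \E|\widehat\Theta_r-\Theta_r(U_0)|\lesssim n^{-1/2}.
\end{equation}

\medskip\noindent\textbf{3.} Fix $U\in[U_0,U_n]$, and write $k=k(U)$,
$\delta=\delta_k$ and $\beta=\delta U^2\le U^{-1/p}$. The minimality of $k$
gives $\delta\gtrsim U^{-(2+1/p)(1+1/p)}$. With $\eta=6/p\le1/2$ it follows
that $\delta/N_k=\delta^{1+1/p}\gtrsim U^{-2-\eta}$. In particular
$N_k\lesssim n^{1/2}$, since $U\le n^{1/5}$. Thus, for large $n$,
\begin{equation}\label{sizes}
 n_k\delta\gtrsim nU^{-2-\eta},\qquad \beta^J\le U^{-4}\lesssim\delta/U,\qquad
 \delta^2\le\delta/U .
\end{equation}

The translates of $\bg_k$ by distinct multiples of $M_k$ live on disjoint
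sets. So \eqref{star} gives
\[
 \sum_{j\ne0}\int|\ff_k|\,|S^{jM_k}\ff_k|
 \le2\|\bg_k\|_*\|\be_k\|_*+\|\be_k\|_*^2\lesssim\delta^3 .
\]
Let $F(y)=\int e^{\ii U\langle u,y\rangle}\mu(du)$, where $\mu$ is a complex
measure on $[1,2]^2$ of total variation $O(1)$. By \eqref{cov} and
$U^2\delta^3\le\delta^2$,
\begin{equation}\label{var}
 \Var\Bigl(\frac1{n_k}\sum_{j=1}^{n_k}F(\bY_{k,jM_k})\Bigr)
 \lesssim\frac{\E|F(\bY_{k,0})|^2+\delta^2}{n_k}.
\end{equation}
Taking a point mass for $\mu$ shows that
$\E|\widehat\Phi_k(Uu)-\Phi_k(Uu)|^2\lesssim1/n_k$. From now on take
$\mu(du)=\Omega(u)\,du/\Phi_k(Uu)$. Then \eqref{Lg}, \eqref{theta},
\eqref{near} and \eqref{var} give
\begin{equation}\label{linear}
 \delta\,\E|\widehat\theta(U)-\theta(U)|
 \lesssim\Bigl(\frac{\E|F(\bY_{k,0})|^2+\delta^2}{n_k}\Bigr)^{1/2}+\frac1{n_k}.
\end{equation}

\medskip\noindent\textbf{4.} We claim that
\begin{equation}\label{second}
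 \E|F(\bY_{k,0})|^2\lesssim\delta/U .
\end{equation}
Write $\bY_{k,0}=\xi+\Pi+\rho$. Here $\xi$ and $\Pi$ are the independent
Brownian and compound Poisson parts of $\int\bg_k(-t)\,dL_t$, and
$\rho=\int\be_k(-t)\,dL_t$. There is no drift term, since $\int\bg_k=0$. The
number of jumps contributing to $\Pi$ is Poisson with mean $O(\delta)$. Since
$\int\be_k=0$, we have $\E|\rho|^2\lesssim\delta^6$.

Let $\Sigma$ be the covariance matrix of $U\xi$, so that
$\|\Sigma\|\lesssim\beta$. On $[1,2]^2$,
\[
 \bigl|\Phi_k(Uu)-e^{-\langle u,\Sigma u\rangle/2}\bigr|
 \lesssim\P\{\Pi\ne0\}+U\E|\rho|\lesssim\delta .
\]
Hence $F(y)=F_0(Uy)+O(\delta)$ uniformly in $y$, where
\[
 F_0(y)=\int\Omega(u)\,e^{\langle u,\Sigma u\rangle/2+\ii\langle u,y\rangle}\,du .
\]
The function $F_0$ is uniformly Lipschitz and satisfies
\begin{equation}\label{F0}
 |F_0(y)|\lesssim(1+|y|)^{-1},\qquad
 |F_0(y)|\lesssim\bigl(|y_i|+\sqrt\beta\bigr)^J,\quad i=1,2 .
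\end{equation}
The first bound follows from one integration by parts. For the second, move
$\partial_i^J$ from $\Omega$ to the exponential. Its exponent is quadratic in
$u_i$, with first derivative $O(|y_i|+\beta)$ and second derivative $O(\beta)$.

By the Lipschitz property,
$\E|F(\bY_{k,0})|^2\lesssim\E|F_0(U\xi+U\Pi)|^2+\delta^2$. We condition on the
jumps. Two or more contributing jumps have probability $O(\delta^2)$. If there
is none, or exactly one and its time lies outside $-O_k$, then a coordinate of
$\Pi$ vanishes. By the second bound in \eqref{F0}, this case contributes
$O(\beta^J)$. By Proposition~\ref{construct}(iii) and the first bound in
\eqref{F0}, a single jump in $-O_k$ contributes at most a constant times
\[
 \delta\,\E\int_0^1\!\int_\R\frac{\nu(x)\,dx\,dt}{(1+U|\xi+x\bq(t)|)^2}
 \le\delta\,\|\nu\|_\infty\int_0^1\frac{2\,dt}{U|\bq(t)|}\lesssim\frac\delta U .
\]
Now \eqref{second} follows from \eqref{sizes}.

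\medskip\noindent\textbf{5.} Combining \eqref{sizes}, \eqref{linear} and
\eqref{second}, and using $U\le n^{1/5}$, we obtain
\[
 \E|\widehat\theta(U)-\theta(U)|
 \lesssim\frac{U^{(1+\eta)/2}}{\sqrt n}+\frac{U^{2+\eta}}n
 \lesssim\frac{U^{(1+\eta)/2}}{\sqrt n}.
\]
Together with \eqref{deriv}, \eqref{bias} and \eqref{initial}, this yields
\[
 \E|\widehat\vartheta_r-\vartheta_r|
 \lesssim n^{-1/2}\Bigl(1+\int_{U_0}^{U_n}U^{(\eta-1)/2-r}\,dU\Bigr)+U_n^{-(s+1+r)} .
\]
For $r=1,2$ the integral is bounded and $U_n^{-(s+1+r)}\le n^{-1/2}$. For $r=0$
the right side is $O(n^{-(s+1)/(2s+3)+\eta/(4s+6)})$, and
$\eta/(4s+6)\le1/p\le\eps$. \qed

\subsection{Proof of Theorem~\ref{lower}}

Let $\bk$ be a vector whose entries form an orthonormal basis of the span of
$f_1,\dots,f_n$ in $L^2$. Observing the data is equivalent to observing
$\int\bk\,dL$. We use Le Cam's two-point bound \cite[Chapter 2]{Ts}: if the
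laws of the data under two triplets satisfy $\|\P_1-\P_0\|_1\le1$, then under
one of them any estimator errs by at least half the difference of the
parameters with probability at least $1/4$.

The first triplet is always $\gamma_0=0$, $\sigma_0=\sigma^\circ/2$,
$\nu_0(x)=c_0e^{-x^2}$, where $c_0>0$ is such that both constraints on $\nu_0$
hold with $R/2$. Let $\phi\in C_c^\infty(-1,1)$ be an even probability density.
For small $c>0$ and large $n$, the three alternatives below belong to $\T_s$.
No constant in this proof depends on $\bk$ or $c$. We apply Lemma~\ref{info}
with $\underline\sigma=\sigma_0$.

\medskip\noindent\textbf{1.} For the volatility, change only $\sigma_0^2$, to
$\sigma_1^2=\sigma_0^2+cn^{-1/2}$. The two laws are convolutions of
$N(0,\sigma_0^2I)$ and $N(0,\sigma_1^2I)$, in dimension at most $n$, with a
common law. Their Kullback--Leibler divergence is $O(c^2)$, so
$\|\P_1-\P_0\|_1=O(c)$.

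\medskip\noindent\textbf{2.} For the drift, take
\[
 \gamma_1=-cn^{-1/2},\qquad\sigma_1=\sigma_0,\qquad
 \nu_1(x)=\nu_0(x)+cn^{-1/2}\phi(x-1).
\]
The mean of $L_1$ is unchanged. Hence $\psi_1-\psi_0=\sum_{j\ge2}D_j(\ii u)^j$
with $|D_j|\le cn^{-1/2}2^j/j!$. Lemma~\ref{info}(b) with $\bar\kappa=1$ gives
$\|\P_1-\P_0\|_1=O(c)$.

\medskip\noindent\textbf{3.} For the intensity, keep $\gamma_0$ and $\sigma_0$,
and take
\[
 \nu_1(x)=\nu_0(x)+ch^s\phi(x/h),\qquad h=(\log n/n)^{1/(2s+3)} .
\]
Then $\lambda_1-\lambda_0=ch^{s+1}$. The mean is again unchanged, and
\[
 |D_j|\le\frac{ch^{s+1+j}}{j!},\qquad
 \int\frac{(\nu_1-\nu_0)^2}{\nu_0}\lesssim c^2h^{2s+1}.
\]
Lemma~\ref{info}(b) with $\bar\kappa=\sigma_0^2h^{-2}\log(1/h)$ gives
\[
 \|\P_1-\P_0\|_1^2
 \lesssim c^2nh^{2s+6}e^{h^2\bar\kappa/\sigma_0^2}+\frac{c^2nh^{2s+1}}{\bar\kappa}
 \lesssim c^2nh^{2s+5}+\frac{c^2nh^{2s+3}}{\log(1/h)}\lesssim c^2 .
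\]
A sufficiently small $c$ completes the proof in all three cases. \qed

\subsection{Proof of Proposition~\ref{compact}}

\noindent\textbf{1.} Let $f$ be in the span of the $f_j$. Its restrictions to
the intervals $[i\Delta,(i+1)\Delta)$, translated to $[0,\Delta)$, lie in one
finite-dimensional space of bounded functions, independent of $i$ and $n$.
Hence $\|f\|_\infty^2\le\bar\kappa\|f\|_2^2$ for a constant $\bar\kappa$.
Applying this to $\langle y,\bk\rangle$ for a countable dense set of unit
vectors $y$ gives $|\bk|^2\le\bar\kappa$ almost everywhere.

\medskip\noindent\textbf{2.} We keep the first triplet of the previous proof,
and multiply the flat-top perturbation of \cite{BR,BOP} by a Gaussian. Let
$w\in C_c^\infty(\R)$ be even, with $0\le w\le1$ and $w=1$ on $[-2,2]$. Put
$\underline\sigma=\sigma_0/2$,
$\tau^2=\max(4,8e\bar\kappa/\underline\sigma^2)$, $V=\tau\sqrt{\log n}$ and
\[
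 \mu_V(x)=V\F^{-1}[w](Vx)\,e^{-\tau^2x^2/2}.
\]
Then $w_V=\F[\mu_V]$ is the convolution of $w(\cdot/V)$ with the $N(0,\tau^2)$
density. It is even and entire, and $w_V(0)\to1$. For $r\in\{0,1,2\}$ define
\[
 \psi_1(u)-\psi_0(u)=cV^{-(s+1+r)}(\ii u)^r\bigl(w_V(u)-w_V(0)\bigr)
 =\sum_{j\ge2}D_j(\ii u)^j .
\]
This changes $\vartheta_r$ by an amount of modulus $cV^{-(s+1+r)}w_V(0)$, and
changes $\nu_0$ by $(-1)^rcV^{-(s+1+r)}\mu_V^{(r)}$. Since
$|\mu_V^{(j)}(x)|\lesssim V^{j+1}e^{-x^2}$ for $j\le s+2$, the new triplet lies
in $\T_s$ and has $\sigma_1\ge\underline\sigma$, for small $c$ and large $n$.

\medskip\noindent\textbf{3.} For complex $z$ and real $v$ we have
$-\operatorname{Re}(z-v)^2\le3|z|^2-v^2/2$. As $1-w(v/V)$ vanishes for
$|v|\le2V$, it follows that $|w_V(z)-1|\lesssim e^{(3|z|^2/2-V^2)/\tau^2}$.
Therefore $|(\psi_1-\psi_0)(z)|\lesssim n^{-1}e^{2|z|^2/\tau^2}$. Cauchy's
estimate on the circle $|z|^2=j\tau^2/4$ gives
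$j!\,|D_j|^2\lesssim n^{-2}(4e/\tau^2)^j$. By Lemma~\ref{info}(a),
$\|\P_1-\P_0\|_1^2\lesssim n^{-1}\sum_j2^{-j}\to0$, and the two-point bound
applies. \qed

\section*{Appendix. Auxiliary results}

\begin{lem}\label{bounded}
The quantities $\|\nu\|_\infty$, $\lambda$ and $\|\psi''\|_\infty$ are bounded
on $\T_s$.
\end{lem}

\begin{proof}
On any interval of length $4$, the function $\nu$ differs by at most $4^sR$
from a polynomial of degree less than $s$. The interval contains a unit
subinterval disjoint from $(-1,1)$, on which the integral of $\nu$ is at most
$R$. Equivalence of norms on polynomials now bounds $\nu$ on the whole
interval. Finally, $\lambda\le2\|\nu\|_\infty+R$ and $|\psi''|\le\sigma^2+R$.
\end{proof}

\begin{lem}\label{info}
Let $\bk$ be a vector of at most $n$ integrable functions that are orthonormal
in $L^2(\R)$. Let $\P_0,\P_1$ be the laws of $\int\bk\,dL$ under two triplets
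in $\T_s$ with $\sigma_0,\sigma_1\ge\underline\sigma>0$. Suppose that
$\psi_1(u)-\psi_0(u)=\sum_{j\ge2}D_j(\ii u)^j$ for all $u$. For $\bar\kappa>0$ put
\[
 \mathcal I=n\sum_{j\ge2}j!\,|D_j|^2\,\underline\sigma^{-2j}\,\bar\kappa^{\,j-2}.
\]
\begin{itemize}
\item[(a)] If $|\bk|^2\le\bar\kappa$ almost everywhere, then
$\|\P_1-\P_0\|_1\le\mathcal I^{1/2}$.
\item[(b)] If $\sigma_0=\sigma_1$ and $\nu_0>0$, then, with no bound on $|\bk|$,
\[
 \|\P_1-\P_0\|_1\le\mathcal I^{1/2}+\Bigl[\frac n{\bar\kappa}
 \Bigl(\frac{(\gamma_1-\gamma_0)^2}{\sigma_0^2}
 +2\int\frac{(\nu_1-\nu_0)^2}{\nu_0}\Bigr)\Bigr]^{1/2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
We may assume $\mathcal I<\infty$. Let $E=\{t:|\bk(t)|^2\le\bar\kappa\}$. Let
$\P_E$ be the law of $\int\bk\,dL$ when $L$ has independent increments governed
by $\psi_1$ on $E$ and by $\psi_0$ elsewhere. Put
\[
 \Lambda(u)=\int_E(\psi_1-\psi_0)(\langle u,\bk(t)\rangle)\,dt ,
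\]
and let $\varphi$ be the $N(0,\underline\sigma^2I)$ density. Every convex
combination of $\psi_0$ and $\psi_1$ is a L\'evy exponent with volatility at
least $\underline\sigma$, and $\int\langle u,\bk\rangle^2=|u|^2$. So for
$0\le\tau\le1$ we have $\F[\P_0]e^{\tau\Lambda}=\F[\varphi]\F[Q_\tau]$, with
$Q_\tau$ a probability law. Therefore
\begin{equation}\label{interp}
 \F[\P_E-\P_0]=\Lambda\,\F[\varphi]\int_0^1\F[Q_\tau]\,d\tau .
\end{equation}

The Hermite polynomials
$\mathcal H_j(\cdot\,;y)=\varphi^{-1}(-\langle y,\nabla\rangle)^j\varphi$ satisfy
\[
 \int\mathcal H_j(\cdot\,;y)\mathcal H_l(\cdot\,;y')\,\varphi
 =\mathbf 1\{j=l\}\,j!\,\underline\sigma^{-2j}\langle y,y'\rangle^j .
\]
Set $\Gamma=\sum_{j\ge2}D_j\int_E\mathcal H_j(\cdot\,;\bk(t))\,dt$. Each integral
exists in $L^2(\varphi)$, because $\int_E|\bk|^j<\infty$. Orthonormality gives
$\iint\langle\bk(t),\bk(t')\rangle^2dt\,dt'\le n$. Hence the series converges in
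$L^2(\varphi)$, and
\[
 \int|\Gamma|^2\varphi=\sum_{j\ge2}j!\,|D_j|^2\underline\sigma^{-2j}
 \int_E\!\int_E\langle\bk(t),\bk(t')\rangle^j\,dt\,dt'\le\mathcal I .
\]
Termwise transformation gives $\F[\Gamma\varphi]=\Lambda\F[\varphi]$. By
\eqref{interp}, $\P_E-\P_0$ is the convolution of $\Gamma\varphi$ with a
probability law, so
$\|\P_E-\P_0\|_1\le\int|\Gamma|\varphi\le\mathcal I^{1/2}$. In case (a),
$\P_E=\P_1$ and we are done.

In case (b), the driving processes for $\P_E$ and $\P_1$ differ only on the
complement of $E$. This set has measure at most $n/\bar\kappa$, since
$\int|\bk|^2\le n$. Reveal the continuous part and the Poisson measure of jumps
separately. The Cameron--Martin formula and the likelihood of a Poisson process
give
\[
 \mathrm{KL}(\P_1\,|\,\P_E)\le\frac n{\bar\kappa}
 \Bigl(\frac{(\gamma_1-\gamma_0)^2}{2\sigma_0^2}
 +\int\Bigl(\nu_1\log\frac{\nu_1}{\nu_0}-\nu_1+\nu_0\Bigr)\Bigr).
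\]
The last integrand is at most $(\nu_1-\nu_0)^2/\nu_0$. Pinsker's inequality
$\|\P_1-\P_E\|_1^2\le2\,\mathrm{KL}(\P_1\,|\,\P_E)$ and the triangle inequality
finish the proof.
\end{proof}

\end{document}
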